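# Tree Bottlenecks and the Second-Order Cost of Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight decay in a deep ReLU network is believed to favor functions that factor through a low-dimensional Euclidean space. Jacot conjectured that the least squared parameter norm at depth $L$ is asymptotically $L$ times the dimension of that space, and proposed an expansion whose next term is bounded. We study the least norm needed to reach a fixed uniform accuracy, for an arbitrary continuous target. When constants are not accurate enough, there are three regimes. The cost is $L+O(1)$ if a map through a line is accurate enough. It is $L+\Theta(\sqrt{L\log L})$ if a map through a tree is accurate enough and no map through a line is. Otherwise it is at least $2L-O(1)$. Thus the proposed expansion fails, and $\sqrt{L\log L}$ is the exact order of excess norm at which a scalar bottleneck stops being forced. The construction extends to products of trees. It identifies the infinite-depth $\Gamma$-limit with the Jacobian rank for every positively homogeneous piecewise linear target, even when the bottleneck dimension is twice as large. The Hopf map shows that this identity does not hold for all targets.

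| Simplest space through which the target can be approximated | Least squared norm at depth $L$ |
|---|---|
| a point | $O(1)$ |
| a line | $L+O(1)$ |
| a tree | $L+\Theta(\sqrt{L\log L})$ |
| none of these | at least $2L-O(1)$ |

**Table 1. The cost of depth** (Theorem 2).

## 1 Introduction

Training with weight decay penalizes a function by its *representation cost*, the least squared norm of parameters that compute it. For deep linear networks, this cost divided by the depth $L$ converges to the rank. For ReLU networks, Jacot [5] proved that the corresponding limit lies between two notions of rank. The *Jacobian rank* is the largest rank of the derivative. The *bottleneck rank* is the least $k$ for which the function factors through $\mathbb R^k$. He conjectured that the limit is the bottleneck rank.

**Bottlenecks as geometry, corrections as regularity.** A subsequent paper [6] develops this picture through an expansion
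$$R_L(f)=L\,R^{(0)}(f)+R^{(1)}(f)+L^{-1}R^{(2)}(f)+O(L^{-2}),\tag{1}$$
where $R^{(0)}$ measures dimension and $R^{(1)}$ measures regularity. It also proves that most weight matrices are close to rank $k$ when the squared norm is close to $kL$ and the Jacobian rank is $k$. Related results on low-rank weights appear in [3,9], and the theory has been extended to convolutional and residual networks [10,2]. Ongie and Parhi [8] extend the Jacobian lower bound to uniform limits of networks, and record the bottleneck formula as a conjecture.

These results leave a basic question open. Nearly low-rank weights need not produce a nearly low-dimensional function, because later layers can amplify small components. *How small must the norm be before the function itself has a bottleneck?* We answer this question for scalar bottlenecks, with matching bounds. We allow a fixed error throughout, so the answer does not depend on exact representation.

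**Our idea: a volume budget along depth.** A network of squared norm $N$ multiplies $j$-dimensional volume by at most
$$\exp\big((N-jL)/2\big).\tag{2}$$
At $N\approx L$, lengths can survive but areas are crushed. A network can nevertheless carry a tree. It stores position in one coordinate and branch identity in decaying flags, which it periodically regenerates. A regeneration costs a constant, while waiting $n$ layers between regenerations incurs a final decoding cost of order $n\log L$. Balancing the two gives $\sqrt{L\log L}$. An area argument shows that no network does better.

**Contributions.**

- **Products of trees.** A map through $k$ trees can be approximated at cost $kL+O(\sqrt{L\log L})$, with width independent of $L$ (Sec. 2.2).
- **A sharp threshold and a gap.** We prove Table 1 for every continuous target and every accuracy other than the transition values (Sec. 2.3).
- **The infinite-depth limit.** We determine the $\Gamma$-limit for all continuous targets with two-dimensional input or output, and for all positively homogeneous piecewise linear targets (Sec. 2.4).
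- **Failure of the expansion and of both ranks.** Expansion (1) fails already for a piecewise linear map. Neither the bottleneck rank nor the Jacobian rank equals the $\Gamma$-limit in general (Secs. 2.5–2.6).

**Relation to earlier work (what is new).** Bound (2), and the upper bound obtained by inserting identity layers, are due to Jacot [5,6]. Golowich, Rakhlin and Shamir [3] obtain an approximate scalar bottleneck by truncating one weight matrix. If $B$ is the product of the Frobenius norms, their estimate needs depth polynomial in $B$. For networks approximating a fixed target, our results place the threshold at $L\asymp\log^2B/\log\log B$. Unlike theirs, our constants depend on the target.

We also use classical ideas from topology. Pushing a surface of small area into a graph is a simple case of Federer–Fleming deformation. Factoring rank-one maps through trees appears in [11]. Embedding a complex in a product of trees by coloring its vertices is classical; see [7] for stronger results. Bounding the Hopf invariant by dilation goes back to Gromov [4]. The flag construction and the betweenness lemma (Lemma C.1) are the new ingredients.

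**Roadmap.** Section 2 states the results with proof sketches. The Appendix contains the complete proofs.

## 2 Theory

### 2.1 Setup and notation

**Networks.** Let $\Omega=[-1,1]^d$, $\Delta=\operatorname{diam}\Omega$ and $\sigma(x)=\max(x,0)$. A depth-$L$ network with arbitrary finite widths computes
$$z_1=W_1x+b_1,\qquad z_l=W_l\sigma(z_{l-1})+b_l,\qquad f_\theta(x)=z_L\in\mathbb R^D.$$
Its squared norm is $\|\theta\|^2=\sum_l(\|W_l\|_F^2+|b_l|^2)$. We write PL for continuous and piecewise linear with finitely many pieces.

**Cost.** For continuous $f:\Omega\to\mathbb R^D$ and $\varepsilon\ge0$, define
$$\boxed{R_L(f,\varepsilon)=\inf\{\|\theta\|^2:\ \|f_\theta-f\|_\infty\le\varepsilon\}},$$
where $\|\cdot\|_\infty$ is the supremum over $\Omega$ of the Euclidean norm. The exact cost in (1) is $R_L(f,0)$. Asymptotic notation refers to $L\to\infty$, with constants depending on $f$ and $\varepsilon$.

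**Distances to bottlenecks.** Let $e_k(f)$ be the uniform distance from $f$ to the maps $g\circ h$ with continuous $h:\Omega\to\mathbb R^k$ and $g:\mathbb R^k\to\mathbb R^D$. Define $t_k(f)$ in the same way, allowing any product of $k$ finite trees in place of $\mathbb R^k$. Then $t_k\le e_k$, and $e_0$ is the distance to the constants.

### 2.2 A tree costs one per layer

**Theorem 1 (Products of trees).** *Let $k\ge1$ and $\varepsilon>t_k(f)$. There is a PL map $\tilde f$, independent of $L$, with $\|\tilde f-f\|_\infty\le\varepsilon$ and*
$$R_L(f,\varepsilon)\le R_L(\tilde f,0)\le kL+O\big(\sqrt{L\log L}\big).$$
*The networks have width bounded independently of $L$.*

*Proof sketch.* Each subtree is stored in a tiny slot on a line and marked by a flag. Flags shrink by $L^{-1/2}$ per layer, so they cost almost nothing. Every $n$ layers, a fixed network clears unflagged points out of the slots and regenerates the flags. The excess norm is $O(L/n+n\log L)$. See App. B.

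### 2.3 The three regimes

**Theorem 2 (Sharp threshold and gap).** *Let $f$ be continuous and $\varepsilon\ge0$.*

1. *If $e_1(f)<\varepsilon<e_0(f)$, then $R_L(f,\varepsilon)=L+O(1)$.*
2. *If $t_1(f)<\varepsilon<e_1(f)$, then $R_L(f,\varepsilon)=L+\Theta(\sqrt{L\log L})$. The lower bound holds whenever $\varepsilon<e_1(f)$.*
3. *If $\varepsilon<t_1(f)$, then $R_L(f,\varepsilon)\ge2L-O(1)$. If also $\varepsilon>e_2(f)$, then $R_L(f,\varepsilon)=2L+O(1)$.*

*Proof sketch.* Part 1 is standard (App. A). For part 2, a network of squared norm $L+E$ has a block of $n\gtrsim L/E$ layers that nearly preserves the relevant distances in a fixed finite set. The block orders these points and contracts area by $n^{-n/2}$. Unless $n\log n\lesssim E$, this order yields a factorization through a line (App. C). For part 3, norm well below $2L$ makes image surfaces so small that they can be pushed into a graph and lifted to a tree (App. D).

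**Interpretation.** Excess norm $o(\sqrt{L\log L})$ above $L$ forces a scalar bottleneck, with no assumption on the activations or the tangent kernel. Excess of order $\sqrt{L\log L}$ suffices for any fixed tree. Raising the cost per layer further, to any constant below two, brings no further improvement in accuracy.

### 2.4 $\Gamma$-convergence as $L\to\infty$

**Functional setting.** The lower and upper $\Gamma$-limits of $R_L(\cdot,0)/L$ in the uniform topology are
$$R^-(f)=\sup_{\varepsilon>0}\liminf_{L\to\infty}\frac{R_L(f,\varepsilon)}L,\qquad R^+(f)=\sup_{\varepsilon>0}\limsup_{L\to\infty}\frac{R_L(f,\varepsilon)}L.$$

**Corollary 3 (The limit below two).** *For nonconstant continuous $f$, we have $R^\pm(f)=1$ if $t_1(f)=0$, and $R^-(f)\ge2$ otherwise. If $\min(d,D)\le2$, the second case gives $R^\pm(f)=2$, and for every $\alpha>0$,*
$$\lim_{L\to\infty}\ \inf_\theta\Big\{\|f_\theta-f\|_\infty+\frac\alpha L\|\theta\|^2\Big\}=\min\{e_0(f),\ t_1(f)+\alpha,\ 2\alpha\}.$$

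The next theorem covers every target computed by a ReLU network without biases. The approximating networks may have biases.

**Theorem 4 (Homogeneous targets).** *Let $f:\mathbb R^d\to\mathbb R^D$ be PL and positively homogeneous, with Jacobian rank $k\ge1$. For all sufficiently small $\varepsilon>0$,*
$$kL-O(1)\le R_L(f,\varepsilon)\le kL+O\big(\sqrt{L\log L}\big).$$
*In particular, $R^-(f)=R^+(f)=k$.*

*Proof sketch.* The image is a $k$-dimensional polyhedral cone, which embeds in a product of $k$ stars. Apply Theorem 1 and (2). Both results are proved in App. E.

### 2.5 Failure of the bottleneck formula and the expansion

On $\mathbb R^{2k+1}$, consider the sparsifying map
$$F_k(x)_i=\sigma(x_i-\operatorname{median}x).$$

**Corollary 5 (Robust counterexamples).** *We have $R^\pm(F_k)=k$, although $e_{2k-1}(F_k)\ge1/2$. There is a PL map of bottleneck rank at least $2k$ whose exact cost is at most $kL+O(\sqrt{L\log L})$. For $k=1$, its exact cost is $L+\Theta(\sqrt{L\log L})$, so it has no expansion of the form (1).*

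*Proof sketch.* Apply Borsuk–Ulam to the identity $F_k(x)-F_k(-x)=x-(\operatorname{median}x)\mathbf 1$, and use Theorems 1, 2 and 4. See App. E.

### 2.6 Failure of the Jacobian formula

**Theorem 6 (Linked fibers).** *There is a smooth $f:[-1,1]^3\to\mathbb R^3$ of Jacobian rank two with $R^-(f)\ge2.1$.*

*Proof sketch.* Take the Hopf map in a stereographic chart. At cost $2.1L$, both halves of the network contract three-dimensional volume exponentially. Whitehead's integral for the Hopf invariant then tends to zero, although it equals $\pm1$. See App. F.

**Scope.** The matching second-order lower bound is proved for rank one only. We do not determine the $\Gamma$-limit of every higher-rank target. All statements concern minimal norm, not the dynamics of gradient descent.

## 3 Conclusion

At leading order in the depth, weight decay does not distinguish a line from a tree. It distinguishes them at order $\sqrt{L\log L}$, exactly, and every other improvement in accuracy costs another $L$. Products of trees give the full limit for homogeneous piecewise linear targets. Whether the least $k$ with $t_k(f)=0$ is always the $\Gamma$-limit remains open.

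# Appendix

Constants $c,C>0$ may change between occurrences. They never depend on $L$ or on the network.

## A. Preliminaries

### A.1. The volume budget

Let $\|W\|_{[j]}$ be the product of the $j$ largest singular values of $W$. This is the operator norm of the $j$-th exterior power, so it is submultiplicative.

**Lemma A.1.** *Consecutive layers multiply the $j$-volume of a parametrized PL surface by at most the product of their $\|W_l\|_{[j]}$. Moreover,*
$$\|W\|_{[j]}\le(\|W\|_F^2/j)^{j/2},\qquad\prod_{l=1}^L\|W_l\|_{[j]}\le e^{(\|\theta\|^2-jL)/2}.$$

*Proof.* Subdivide the surface so that no preactivation changes sign on a piece. On each piece, $\sigma$ acts as a diagonal matrix with entries in $\{0,1\}$, which gives the first claim. The inequalities follow from AM–GM and $x\le e^{x-1}$. ∎

### A.2. Assembling networks

Every PL map on $\mathbb R^d$ is computed by a ReLU network [1]. A PL map on $\Omega$ extends to $\mathbb R^d$ by clipping the input. We use three elementary operations.

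- **Layering.** A formula of fixed shape, made of affine maps and $\sigma$, can be arranged in a fixed architecture. Intermediate values are carried using $x=\sigma(x)-\sigma(-x)$.
- **Concatenation.** If a network has nonnegative output, another network can be appended to it. Depths and squared norms add.
- **Rescaling.** For $q>0$, multiplying all biases of a network $F$ by $q$ gives the network $qF(\cdot/q)$.

**Lemma A.2.** *Fix an architecture. If a network has nonnegative output and parameters bounded by $A\ge2$, its function is computed by a network of bounded width whose depth and squared norm are $O(\log A)$.*

*Proof.* Round $A$ up to a power of two, and let $m$ be the depth. Replace $(W_l,b_l)$ by $(W_l/A,b_l/A^l)$. The parameters are now bounded by one, and the output is divided by $A^m$. Append $m\log_2A$ layers with weight $2I$. ∎

### A.3. First-order bounds

**Lemma A.3.**

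1. *If $\varepsilon>e_k(f)$, then $R_L(f,\varepsilon)\le kL+O(1)$.*
2. *If $\varepsilon<e_0(f)$, then $R_L(f,\varepsilon)\ge L-O(1)$.*
3. *If $f$ is PL with Jacobian rank $k\ge1$ and $\varepsilon$ is small enough, then $R_L(f,\varepsilon)\ge kL-O(1)$.*

*Proof.* (1) Approximate both factors by networks, and translate the inner one to be nonnegative. Insert identity layers on $\mathbb R^k$. For $k=0$, only the last bias is needed.

(2) The function $f_\theta$ is at distance at least $e_0(f)-\varepsilon$ from every constant. It therefore maps some segment of $\Omega$ to a curve of at least that length. Apply Lemma A.1 with $j=1$.

(3) Choose a $k$-dimensional parallelepiped $Q\subset\Omega$ and an affine map $\pi$ such that $\pi\circ f$ maps $Q$ affinely onto $[-1,1]^k$. For small $\varepsilon$, degree theory shows that $\pi\circ f_\theta(Q)$ covers $[-\frac12,\frac12]^k$. Apply Lemma A.1 with $j=k$. ∎

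This proves Theorem 2(1) and the upper bound in Theorem 2(3).

## B. Proof of Theorem 1

### B.1. Trees and states

Root a finite tree $T$ at a leaf. It consists of a first edge with subtrees $T_1,\dots,T_m$ attached at its far end, where $m\ge0$ and each $T_j$ has the same form. Represent a point by the fraction of each edge lying between it and the root. Recursively,
$$T=\{(u_0,0,\dots,0):0\le u_0\le1\}\ \cup\ \bigcup_j\{(1,0,\dots,u^j,\dots,0):u^j\in T_j\}.$$

Let $J$ bound the number of edges of all trees under consideration. Fix $0<\lambda\le1/2$, and set
$$M=4J+1,\qquad q=\lambda/M,\qquad a_j=4j-1.$$
A *state* is a vector $s=(\xi,y_1,w_1,\dots,y_m,w_m)$. Its first coordinate $\xi$ is the *position*, and all other coordinates are *flags*. Define the set $S(T)$ recursively by three types of state, with all unmentioned coordinates zero:

- **Line:** $0\le\xi\le M$.
- **Stem $j$:** $\xi=a_j$ and $0\le y_j\le\lambda$.
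- **Slot $j$:** $(\xi-a_j,w_j)\in q\,S(T_j)$ and $y_j=\lambda$.

All states are nonnegative, have position in $[0,M]$, and $0\in S(T)$. Define
$$X_j(s)=q^{-1}\big(\min\{\sigma(\xi-a_j),y_j\},\ w_j\big).$$
On slot $j$ we have $0\le\xi-a_j\le qM=\lambda$, so $X_j$ returns the stored state of $T_j$. On the line, on every stem and on every other slot, $X_j=0$. In particular, $X_j$ maps $S(T)$ into $S(T_j)$. The decoder is
$$\operatorname{Dec}_T(s)=\big(\min\{\xi,1\},\ \operatorname{Dec}_{T_1}(X_1s),\dots,\operatorname{Dec}_{T_m}(X_ms)\big).$$

### B.2. Regenerating the flags

Let $\phi:[0,M]\to[0,M]$ be the PL function that equals $a_j$ on $[a_j-1,a_j+1]$, is the identity outside the intervals $(a_j-2,a_j+2)$, and is linear on the remaining pieces. Let $\beta:\mathbb R\to[0,1]$ be PL, equal to one on $[-\frac12,\frac12]$ and zero outside $(-1,1)$.

Define $\Psi_T$ recursively. Put $(p_j,w_j')=q\,\Psi_{T_j}(X_js)$ and
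$$\Psi_T(s)=\Big(\phi(\xi)+\sum_jp_j,\ \ \beta(\xi-a_1),w_1',\ \dots,\ \beta(\xi-a_m),w_m'\Big).$$
Let $U_T$ be $\Psi_T$ followed by multiplication of every flag by $\lambda$.

**Lemma B.1.** *We have $U_T(0)=0$ and $U_T(S(T))\subset S(T)$. On $S(T)$, $\operatorname{Dec}_T\circ U_T=\operatorname{Dec}_T$.*

*Proof.* Use induction on $T$. On the line and the stems, all $X_js$ vanish, and hence so do all $(p_j,w_j')$. There are four cases.

- A line state with $|\xi-a_j|<1$ goes to stem $j$.
- Every other line state goes to the line, and $0$ is fixed.
- A state on stem $j$ goes to the top of stem $j$.
- On slot $j$, we have $\phi(\xi)=a_j$ and $\beta(\xi-a_j)=1$. The image is the slot-$j$ state storing $U_{T_j}(X_js)$.

In every case $X_i(U_Ts)=U_{T_i}(X_is)$ for all $i$. Also $\min\{\xi,1\}$ is unchanged, because $\phi$ fixes $[0,1]$ pointwise and maps $[1,M]$ into itself. The induction hypothesis finishes the proof. ∎

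### B.3. Encoding

For $0<\eta<1$, apply $c_\eta(u)=\sigma(u-\eta)/(1-\eta)$ coordinatewise. This maps $T$ to itself and moves each coordinate by at most $\eta$.

For $u=(u_0,u^1,\dots,u^m)\in T$, let $r_j$ be the first coordinate of $u^j$, and let $(\xi_j,v_j)=\operatorname{Enc}_{T_j}(u^j)$. Define $\operatorname{Enc}_T(u)$ by
$$\xi=c_\eta(u_0)+\sum_j\big[(a_j-1)\min\{2r_j/\eta,1\}+q\xi_j\big],$$
$$y_j=\lambda\min\{\sigma(2r_j/\eta-1),1\},\qquad w_j=qv_j.$$

**Lemma B.2.** *We have $\operatorname{Enc}_T(T)\subset S(T)$ and $\operatorname{Dec}_T\circ\operatorname{Enc}_T=c_\eta$. Moreover, $\operatorname{Enc}_T(u)=0$ if $u_0\le\eta$.*

*Proof.* Use induction again. The first edge goes to the line, at position $c_\eta(u_0)$. A point of $T_j$ goes to the line if $r_j\le\eta/2$, to stem $j$ if $\eta/2\le r_j\le\eta$, and to slot $j$ if $r_j\ge\eta$. In every case, $\min\{\xi,1\}=c_\eta(u_0)$ and $X_i(\operatorname{Enc}_Tu)=\operatorname{Enc}_{T_i}(u^i)$ for all $i$. ∎

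### B.4. The network and its norm

Since $\varepsilon>t_k(f)$, some map $g\circ h$ through a product of $k$ trees has error strictly below $\varepsilon$. By simplicial approximation, we may take $h$ to be PL with values in that product. We may also replace $g$ by a PL map on the ambient Euclidean space. For small fixed $\eta$, the map
$$\tilde f=g\circ c_\eta\circ h$$
has error at most $\varepsilon$.

Set $\delta=L^{-1/2}$, $n=\lceil\sqrt{L/\log L}\rceil$ and $\lambda=\delta^n$. Run the following stages for the $k$ trees in parallel. Every intermediate stage has nonnegative output.

1. Compute $\operatorname{Enc}\circ h$. Its architecture is fixed and its parameters are bounded uniformly in $\lambda$, so it costs $O(1)$.
2. Repeat a block computing $U_T$. The block consists of $\Psi_T$ followed by $n$ diagonal layers, with weight $1$ on the $k$ positions and $\delta$ on the flags.
3. Compute $\operatorname{Dec}$ and then $g$.

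The parameter $q$ enters $\Psi_T$ only through the maps $q\Psi_{T_j}(\cdot/q)$. By the rescaling rule of App. A.2, $\Psi_T$ therefore has a fixed architecture and uniformly bounded parameters. Each block has depth $n+O(1)$ and costs at most $n(k+C\delta^2)+C$.

The decoder has a fixed architecture and parameters bounded by $Cq^{-C}$. By Lemma A.2, stage 3 can be implemented with depth and cost $O(\log(1/q))=O(n\log L)$, which is $o(L)$.

Use as many blocks as fit in depth $L$. Fill the remaining $O(n)$ layers with identity maps on the state. By Lemmas B.1 and B.2, the network computes $\tilde f$ exactly on $\Omega$. Its width is bounded, and
$$\|\theta\|^2\le kL+C\big(L\delta^2+L/n+n\log L\big)=kL+O\big(\sqrt{L\log L}\big).\qquad∎$$

## C. The lower bound in Theorem 2(2)

### C.1. A block that preserves distances preserves betweenness

Set $\kappa=1/100$.

**Lemma C.1 (Betweenness).** *Let $\Phi$ be a composition of $n$ maps $z\mapsto W_l\sigma(z)+b_l$ with $\|W_l\|_F\le1$. Let $P$ be a finite set such that*
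$$|\Phi(p)-\Phi(q)|^2\ge(1-\kappa^2)|p-q|^2\qquad(p,q\in P).$$
*Then $P$ has a linear order with the following property. If $p<r<q$ and $\gamma$ is a PL path from $p$ to $q$, then*
$$\operatorname{dist}(\Phi(r),\Phi(\gamma))\le\ell\,n^{-n/4},\qquad\ell=\operatorname{length}(\gamma)+|p-r|+|r-q|.$$

*Proof.* Assume $|P|\ge3$, since otherwise there is nothing to prove. Write $x_l$ for the image of $x$ after $l$ layers. Every layer is 1-Lipschitz, so every layer retains at least a fraction $1-\kappa^2$ of each squared distance in $P$.

**Step 1: one layer.** Fix a layer with matrix $W$ and a base point $z$. Split an increment $w$ into its transmitted and clipped parts,
$$A(w)=\sigma(z+w)-\sigma(z),\qquad Z(w)=w-A(w).$$
Both maps are 1-Lipschitz. Also $A(w)_i=\vartheta_iw_i$ for some $\vartheta_i\in[0,1]$.

Suppose $w\ne0$ and $|WA(w)|^2\ge(1-\kappa^2)|w|^2$. Since $(1-\vartheta)^2\le1-\vartheta^2$ on $[0,1]$,
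$$|Z(w)|\le\kappa|w|.\tag{3}$$
Write $W=s_1u'v^\top+N$, where the first term is a leading singular component. Then $s_1^2\ge1-\kappa^2$, $\|N\|_F\le\kappa$, and the range of $N$ is orthogonal to $u'$. It follows that $(v\cdot A(w))^2\ge(1-2\kappa^2)|w|^2$. Thus $A(w)/|w|$ is within $2\kappa$ of $v$ or $-v$. By (3),
$$w/|w|\text{ is within }3\kappa\text{ of }v\text{ or }-v.\tag{4}$$

Order $P$ by the inner product with the vector $v$ of the first layer. By (4), there are no ties. Fix $p<r<q$.

**Step 2: the two segments stay on opposite sides of $r$.** We claim that for each $0\le l\le n$ there is a unit vector $u_l$ such that $w=x_l-r_l$ satisfies
$$\big|w-|w|u_l\big|\le3\kappa|w|\ \ (x\in[r,q]),\qquad\big|w+|w|u_l\big|\le3\kappa|w|\ \ (x\in[p,r]).\tag{5}$$
For $l=0$, this is (4).

Assume (5) at time $l$, and apply Step 1 to the next layer with $z=r_l$. Put $u=u_l$, $S=|q_l-r_l|$ and $S'=|p_l-r_l|$. By (3), (5) and the Lipschitz property of $Z$,
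$$|Z(Su)|\le4\kappa S,\qquad|Z(-S'u)|\le4\kappa S'.$$

For $s\ne0$, let $\nu_i(s)$ be the fraction of the interval between $0$ and $s$ on which $z_i+tu_i<0$. Then $Z(su)_i=\nu_i(s)su_i$. For $-S'\le s\le S$ we have
$$\nu_i(s)\le\max\{\nu_i(S),\nu_i(-S')\}.$$
To see this, take $s>0$; the other case is symmetric. If $u_i\le0$, then $\nu_i$ is nondecreasing on $(0,\infty)$. If $u_i>0$, then either $\nu_i(s)=0$, or $z_i<0$ and $\nu_i(-S')=1$. Summing squares gives
$$|Z(su)|\le\sqrt{32}\,\kappa|s|\le6\kappa|s|\qquad(-S'\le s\le S).\tag{6}$$

Now let $x\in[r,q]$ and $w=x_l-r_l\ne0$. We have $|w|\le|q-r|$, and hence $S\ge(1-\kappa^2)|w|$. With $s=\min\{|w|,S\}$, (5) gives $|w-su|\le4\kappa|w|$. By (6), $|Z(w)|\le10\kappa|w|$, so
$$\big|A(w)-|w|u\big|\le13\kappa|w|.$$
Choose the common sign of $(u',v)$ so that $(q_l-r_l)/S$ is within $3\kappa$ of $v$. Then $|u-v|\le6\kappa$, and $v\cdot A(w)\ge(1-19\kappa)|w|$.

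The next increment $WA(w)$ therefore has component at least $0.8|w|$ along $u'$. Its orthogonal component is at most $\kappa|w|$. Its angle with $u'$ is less than $3\kappa$. The same computation with signs reversed applies to $[p,r]$, and zero increments remain zero. This proves (5) with $u_{l+1}=u'$.

**Step 3: area contracts.** Let $g_l$ be the factor by which layer $l$ multiplies the distance between the images of $p$ and $q$. The two largest singular values of $W_l$ satisfy $s_1\le1$ and
$$s_2^2\le1-s_1^2\le1-g_l^2\le-\log g_l^2.$$
The right sides sum to at most $-\log(1-\kappa^2)<1$. By AM–GM,
$$\prod_{l=1}^n\|W_l\|_{[2]}\le n^{-n/2}.$$
The loop formed by $[r,p]$, $\gamma$ and $[q,r]$ has length $\ell$. Its cone with apex $r$ is a PL disc of area at most $\ell^2/4$. By Lemma A.1, the image of this disc has area at most $\ell^2n^{-n/2}/4$.

**Step 4: avoiding $r$ requires area.** Let $H=\operatorname{dist}(\Phi(r),\Phi(\gamma))$, and assume $H>0$. Map the output space to the plane by
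$$\pi(y)=(t,\varrho)=\big(u_n\cdot(y-r_n),\ |y-r_n|\big).$$
Both coordinates are 1-Lipschitz, so $\pi$ does not increase area. By (5), the three pieces of the loop map into the convex sets
$$\{t\le-\varrho/2\},\qquad\{\varrho\ge H\},\qquad\{t\ge\varrho/2\}.$$
None of them meets the open triangle $\mathcal U=\{|t|<\varrho/2,\ \varrho<H\}$.

Straighten each piece within its convex set. The result is the boundary of the triangle with vertices $0,\pi(p_n),\pi(q_n)$, which contains $\mathcal U$. So the loop has winding number $\pm1$ around every point of $\mathcal U$, and the image disc covers $\mathcal U$. Hence $H^2/2\le\ell^2n^{-n/2}/4$. ∎

### C.2. From betweenness to a scalar factorization

Let $\varepsilon<e_1(f)$, and fix $0<\rho\le1$ with $\varepsilon+3\rho<e_1(f)$. Triangulate $\Omega$ so that $f$ varies by at most $\rho$ on each simplex. Let $V$ be the vertex set.

Take any network with error at most $\varepsilon$, and put $E=\max\{1,\|\theta\|^2-L\}$. We show that $E\ge c\sqrt{L\log L}$ for large $L$. We may assume $E\le L^{2/3}$.

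**Normalization.** No weight matrix vanishes, since $f_\theta$ is not constant. Let $B=\prod_l\|W_l\|_F$. The inequality $x\le e^{(x^2-1)/2}$ gives $B\le e^{E/2}$. By homogeneity of $\sigma$, rescale the layers so that
$$\|W_l\|_F=1,\qquad f_\theta=Bz_L.$$
All layers are now 1-Lipschitz. Put $\tau=\rho e^{-E/2}$, so that $B\tau\le\rho$.

**Choosing a block.** The potential
$$\mathcal P_l=\sum_{\{x,y\}\subset V}\log\max\{|z_l(x)-z_l(y)|,\tau/2\}$$
is nonincreasing in $l$, and its total decrease is at most $|V|^2\log(2\Delta/\tau)$. Let
$$K=\big\lceil2\kappa^{-2}|V|^2\log(2\Delta/\tau)\big\rceil\le CE,\qquad n=\lfloor(L-1)/K\rfloor\ge cL/E.$$
Among $K$ consecutive blocks of $n$ layers, one satisfies $\mathcal P_a-\mathcal P_{a+n}\le\kappa^2/2$.

Choose a maximal subset $V_0\subset V$ whose images under $z_a$ are pairwise at least $\tau$ apart. For a pair in $V_0$, the truncated distance at time $a+n$ is at least $e^{-\kappa^2/2}$ times the distance at time $a$. This exceeds $\tau/2$, so the truncation is inactive. Hence Lemma C.1 applies to the block and to $P=z_a(V_0)$. List $V_0$ as $x_1,\dots,x_m$ in the resulting order.

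**The factorization.** For each $x\in V$, choose an index $i(x)$ with $|z_a(x)-z_a(x_{i(x)})|<\tau$. Let $h:\Omega\to[1,m]$ be affine on each simplex, with vertex values $i(x)$. Let $g$ interpolate $j\mapsto f_\theta(x_j)$ linearly, and be constant outside $[1,m]$.

Suppose, for contradiction, that
$$4\Delta\,n^{-n/4}\le\tau.\tag{7}$$
Fix a simplex $\Sigma$, and let $x,y$ be vertices of $\Sigma$ with smallest and largest index. We claim that
$$\operatorname{dist}\big(z_{a+n}(x_j),\ z_{a+n}([x,y])\big)\le2\tau\qquad(i(x)\le j\le i(y)).\tag{8}$$
This is immediate for the two extreme indices. For the others, let $\gamma$ be the path $z_a([x,y])$, extended by straight segments to $z_a(x_{i(x)})$ and $z_a(x_{i(y)})$. In Lemma C.1 we have $\ell\le3\Delta+2\tau\le4\Delta$. By (7), the image of $\gamma$ passes within $\tau$ of $z_{a+n}(x_j)$. That image also lies within $\tau$ of $z_{a+n}([x,y])$, which proves (8).

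By (8), each such $f_\theta(x_j)$ is within $2B\tau\le2\rho$ of a value of $f_\theta$ on $\Sigma$. It is therefore within $\varepsilon+3\rho$ of $f(x')$ for every $x'\in\Sigma$. Since $g(h(x'))$ is a convex combination of these values,
$$\|g\circ h-f\|_\infty\le\varepsilon+3\rho<e_1(f),$$
which is impossible.

**Conclusion.** Inequality (7) fails, so $n\log n\le4\log(4\Delta/\tau)\le CE$. Since $n\ge cL/E\ge cL^{1/3}$, we obtain $E^2\ge cL\log L$. Together with Theorem 1, this proves Theorem 2(2). ∎

The argument uses the norm only through $B\le e^{E/2}$. This justifies the formulation in terms of $B$ in the Introduction.

## D. The lower bound in Theorem 2(3)

Let $\varepsilon<t_1(f)$, which forces $d,D\ge2$. Fix $\rho>0$ with $\varepsilon+2\rho<t_1(f)$. Triangulate $\Omega$ so that $f$ varies by at most $\rho$ on each simplex, and let $Y$ be the two-skeleton. Put $s=\rho/\sqrt D$.

Take a network with error at most $\varepsilon$, and let $\mathcal A$ be the area of $f_\theta|_Y$. We show that $\binom D2\mathcal A\ge s^2$. Lemma A.1 with $j=2$ then gives $\|\theta\|^2\ge2L-C$. Suppose instead that $\binom D2\mathcal A<s^2$.

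**Pushing into a graph.** Choose $a$ uniformly in $[0,s)^D$, and call a coordinate $y_i$ *ambiguous* if $y_i\in a_i+s(\mathbb Z+\frac12)$. For fixed $i\ne j$, the probability that some point of $f_\theta(Y)$ has both coordinates ambiguous is at most $\mathcal A/s^2$. Hence there is an $a$ for which each point of $f_\theta(Y)$ has at most one ambiguous coordinate. By compactness, for some $0<\eta<s/2$, each point has at most one coordinate within $\eta$ of being ambiguous.

Round coordinate $i$ to the nearest point of $a_i+s\mathbb Z$, interpolating linearly within distance $\eta$ of the ambiguous values. This operation is continuous and moves points by at most $\rho$. It turns $f_\theta|_Y$ into a map $F$ from $Y$ to the graph of the cubical grid.

**Lifting to a tree.** Since $Y$ is simply connected, $F$ lifts to a map $h$ into the universal cover of the graph, which is a locally finite tree. Extend $h$ over simplices of dimension at least three, in order of dimension. At each step, the image of the boundary is a compact connected subset of a tree. It is therefore contractible, and we can extend without enlarging the image.

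The final image lies in a finite tree. If $g$ is the covering projection, then $g(h(\Sigma))=F(\Sigma\cap Y)$ for every simplex $\Sigma$. Hence $\|g\circ h-f\|_\infty\le\varepsilon+2\rho<t_1(f)$, a contradiction. ∎

## E. The $\Gamma$-limit and the counterexamples

### E.1. Proof of Corollary 3

The values of $R^\pm$ follow from Theorem 1, Theorem 2(3) and Lemma A.3. Here we use that $e_2(f)=0$ when $\min(d,D)\le2$.

For the upper bound on the regularized objective, use accuracies slightly larger than $e_0(f)$, $t_1(f)$ and $0$. The corresponding limiting costs per layer are at most $0$, $1$ and $2$.

For the lower bound, take a subsequence of near-minimizers whose errors converge to some $\varepsilon_*$. There are three cases.

- If $\varepsilon_*\ge e_0(f)$, the limiting objective is at least $e_0(f)$.
- If $t_1(f)\le\varepsilon_*<e_0(f)$, it is at least $t_1(f)+\alpha$, by Lemma A.3(2).
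- If $\varepsilon_*<t_1(f)$, it is at least $2\alpha$, by Theorem 2(3). ∎

### E.2. Proof of Theorem 4

The set $f(\mathbb R^d)$ is a finite union of polyhedral cones of dimension at most $k$. Its intersection with $\partial[-1,1]^D$ is a polyhedron of dimension at most $k-1$. Triangulate it and take the barycentric subdivision. Color each new vertex by the dimension of the face of which it is the barycenter. There are at most $k$ colors, and no simplex repeats a color.

Every $y\in f(\mathbb R^d)$ has a unique expression $y=\sum_v\mu_v(y)v$, with nonnegative coefficients supported on one simplex. The coefficients are continuous in $y$. For each color $c$, the map
$$h_c(y)=\sum_{v\text{ of color }c}\mu_v(y)v$$
has at most one nonzero term. It therefore sends $f(\Omega)$ into a finite star. Since $y=\sum_ch_c(y)$, the map $f$ factors through a product of $k$ stars, and $t_k(f)=0$. Theorem 1 and Lemma A.3(3) finish the proof. ∎

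### E.3. Proof of Corollary 5

The map $F_k$ is PL and positively homogeneous. Where the input coordinates are distinct, it has $k$ nonzero outputs, and their gradients are independent. Its Jacobian rank is therefore $k$. By App. E.2, $t_k(F_k)=0$ and $R^\pm(F_k)=k$.

The unit sphere of the hyperplane $\mathbf 1^\perp$ is a $(2k-1)$-sphere in $\Omega$. On this sphere,
$$|F_k(x)-F_k(-x)|=|x-(\operatorname{median}x)\mathbf 1|\ge1.$$
By Borsuk–Ulam, every continuous map from this sphere to $\mathbb R^{2k-1}$ identifies an antipodal pair. Hence $e_{2k-1}(F_k)\ge1/2$.

Apply Theorem 1 with $\varepsilon=1/4$. The resulting PL map $\tilde f$ has the stated upper bound on its exact cost. It also has $e_{2k-1}(\tilde f)\ge1/4$, so its bottleneck rank is at least $2k$. For $k=1$, the lower bound of Theorem 2(2) applies to $\tilde f$ with $\varepsilon=0$. ∎

## F. Proof of Theorem 6

**The target.** Let $f:\Omega\to S^2$ be the composition of a large dilation, inverse stereographic projection $\mathbb R^3\to S^3$, and the Hopf map. It has Jacobian rank two, and $f(\partial\Omega)$ lies in a small cap.

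Choose a smooth two-form of integral one on $S^2$, supported away from a neighborhood of that cap. Pull it back by $y\mapsto y/|y|$, and cut it off inside $\{|y|<1/2\}$. This gives a smooth form $\omega$ on $\mathbb R^3$ with $\omega$ and $d\omega$ bounded.

There is $\varepsilon_0>0$ with the following property. If $F$ is smooth and $\|F-f\|_\infty\le2\varepsilon_0$, then $F^*\omega$ is closed and supported in the interior of $\Omega$, and
$$\Big|\int_\Omega\psi\wedge F^*\omega\Big|=1\qquad\text{whenever }d\psi=F^*\omega.\tag{9}$$
Indeed, the integral is independent of the primitive $\psi$ by Stokes' theorem. It is Whitehead's formula for the Hopf invariant [12], applied to $F/|F|$. That map is homotopic to $f$ through maps whose boundary values avoid the support of $\omega$.

**Splitting the network.** Set $c=2.1$. Suppose that for arbitrarily large $L$ there is a network with error at most $\varepsilon_0$ and $\|\theta\|^2\le cL$. By homogeneity and AM–GM, rebalance the layers so that each $\|W_l\|_F^2\le c$. The biases play no role below.

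Replace $\sigma$ by a sufficiently close softplus, whose derivative lies in $[0,1]$. The resulting smooth map $F$ satisfies (9). Write $F=G\circ H$, splitting at the middle layer. The derivatives of both halves satisfy, everywhere,
$$\|\cdot\|_{[j]}\le Cm_j,\qquad m_j=(c/j)^{jL/4}\quad(j=1,2,3).$$

**Estimating the integral.** Measure forms by comass, the supremum of their values on orthonormal frames. Pullback multiplies the comass of a $j$-form by at most $\|\cdot\|_{[j]}$. Thus $\chi=G^*\omega$ satisfies
$$|\chi|\le Cm_2,\qquad|d\chi|\le Cm_3.$$

Let $\mathcal K$ be the radial Poincaré homotopy operator centered at $H(0)$, so that $\chi=d\mathcal K\chi+\mathcal Kd\chi$. The set $H(\Omega)$ lies within distance $Cm_1$ of the center. On this set, $\mathcal K$ therefore multiplies comass bounds by at most $Cm_1$, independently of the width. The form
$$\zeta=H^*\mathcal Kd\chi=F^*\omega-d(H^*\mathcal K\chi)$$
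is closed on $\Omega$ and bounded by $Cm_1m_2m_3$. It has a primitive $\psi'$ with the same bound, up to a constant.

Use $\psi=H^*\mathcal K\chi+\psi'$ in (9). Since $m_2\ge1$,
$$1\le\Big|\int_\Omega H^*(\mathcal K\chi\wedge\chi)\Big|+\Big|\int_\Omega\psi'\wedge H^*\chi\Big|\le Cm_1m_2^2m_3+Cm_1m_2^3m_3\le C\left(\frac{c^{5/2}}{3^{3/4}\,2^{3/2}}\right)^{L}.$$
For $c=2.1$, the numerator is below $6.40$ and the denominator exceeds $6.44$. The right side tends to zero, a contradiction. Hence $R^-(f)\ge2.1$. ∎
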